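# WITHHOLDING CARE: THE RISK SCORE THAT MAXIMISES ITS OWN RETROSPECTIVE AUROC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When outcomes do not depend on the score, no score has a higher AUROC than the true risk. We ask which score wins when each is judged on the outcomes that its own alerts produce. For a policy that alerts the top fraction $\pi$ and removes a fraction $\delta$ of their risk, we find the maximiser for every risk distribution. It allocates alerts by lottery within a band of risk, and at small alert rates it alerts none of the sickest patients. Barring ties at the threshold, the true risk is optimal exactly when its AUROC $R$ and event rate $P$ satisfy $P+R(1-2P)\ge 1-\pi$. It can be beaten by at most $1/(1+\sqrt{1-\delta})-1/2$, and this constant is sharp. Every continuous summary of the ROC curve that prefers perfect prediction to chance can also reward withheld alerts. A loss computed from $R$ and $P$ alone does not, under any monotone treatment policy.

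## 1 INTRODUCTION

The case for selecting risk models by AUROC rests on a classical fact: ranking patients by their true risk maximises it (Clémençon et al., 2008). That fact assumes that outcomes are the same whichever score is used. A deployed score breaks the assumption, because its alerts prevent some of the events it predicts (Lenert et al., 2019).

Anonymous (2026) quantify the resulting fall in AUROC. They show that an uninformative score that triggers effective treatment is evaluated below chance. For a rare outcome and relative effect $\delta$, its worst alert rate is

$$\pi^\star=\frac{1}{1+\sqrt{1-\delta}},\tag{1}$$

and its deficit there is $\pi^\star-\frac12$. They conclude that uncorrected AUROCs should be compared only where treatment practice is matched.

We ask whether matching is enough. Fix the case mix, the alert rate and the treatment effect, and let each candidate score trigger its own treatment, as in the arms of a randomised comparison. A fall in AUROC would do little harm to model selection if the true risk still came first. Does it, and if not, what does? To our knowledge this optimisation problem has not been studied. We contribute four results.

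1. **The maximiser.** We solve the problem over all scores, up to one scalar equation with a unique root. The solution determines exactly which patients lose their alerts.
2. **An exact criterion.** Three reported numbers decide whether the true risk is optimal. It is optimal in every population with mean risk at most one half if and only if $\pi\ge\pi^\star$.
3. **A sharp bound.** No score beats the true risk by more than $\pi^\star-\frac12$, at any event rate, and no smaller constant works.
4. **An impossibility and a repair.** Changing the summary of the ROC curve does not remove the problem. Combining AUROC with the event rate does.

## 2 RELATED WORK

**Treatment and discrimination.** Our model is the threshold policy of Anonymous (2026), without their Gaussian assumption. They evaluate given scores, and we optimise over all scores. The expression in our criterion appears in their Remark 3, as a boundary term in the derivative of AUROC with respect to score quality. That remark leaves monotonicity in quality open, and we show that it fails for general risk functions. Van Amsterdam et al. (2025) characterise when deploying a model of one binary feature causes harm without lowering its AUROC. Their comparison is of one model before and after deployment.

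**Model selection.** Schuler et al. (2020) show that standard metrics need not reflect the outcomes a model prevents. Chen et al. (2025) give a condition under which AUROC selects the wrong model when treatment is randomised independently of the score. Chan et al. (2026) show that AUROC can select the wrong model under capacity constraints when ROC curves cross. In our setting the losing score is the true risk, whose untreated ROC curve dominates every other.

**Performative incentives.** Our maximiser is a performative optimum in the sense of Perdomo et al. (2020). It is known that forecasters can profit from influencing decisions (Othman & Sandholm, 2010; Oesterheld et al., 2023). Boeken et al. (2025) prove that classical scoring rules are not proper over broad classes of response mechanisms, and construct alternatives from utilities and divergences. Those results concern scoring rules for probability forecasts. We study ROC summaries under one benign mechanism, and obtain the optimal misreport and its largest reward exactly.

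**Techniques.** Byrne (2016) shows that the denominator of the empirical AUROC can make it improper for dependent outcomes, and that the Mann–Whitney count is proper. Our repair shares his idea of discarding the denominator, although the count itself fails here. We linearise a ratio in the manner of Dinkelbach (1967) and use the rearrangement inequality (Hardy et al., 1952).

## 3 METHODOLOGY

All quantities are population quantities. The appendices contain the proofs.

### 3.1 Setup

A patient's untreated risk is $Q(V)$. Here $V$ is uniform on $(0,1)$, and $Q:(0,1)\to[0,1]$ is nondecreasing and right-continuous, with mean $\mu>0$. We call $Q$ the *population*. A *score* $S$ is a joint law of $(V,U)$ in which the rank $U$ is also uniform. This allows any use of features or noise, with ties broken at random. The *true ranking* is $U=V$.

Fix $\pi,\delta\in(0,1)$, and write $\theta=1-\pi$ and $w=1-\delta$. Patients with $U>\theta$ are alerted, and

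$$\Pr(Y=1\mid U,V)=Q(V)\,W(U),\qquad W(u)=1-\delta\,\mathbf 1\{u>\theta\}.\tag{2}$$

The event rate $P=\mathbb E[Y]$ lies in $[w\mu,\,1-\delta\pi]$, and the true ranking minimises it. The *retrospective AUROC* $R$ is the probability that a patient with $Y=1$ outranks an independent patient with $Y=0$. A *maximiser* is a score with the largest $R$.

### 3.2 An identity for two scores

We start from the classical identity (Bamber, 1975; Anonymous, 2026, Lemma 1)

$$P(1-P)\big(R-\tfrac12\big)=\mathbb E\big[(U-\tfrac12)Y\big].\tag{3}$$

Define the *pivot* of a score by

$$c=P+R(1-2P).$$

It lies between $P$ and $1-P$, and it is close to $R$ for a rare outcome. For real $\kappa$, let $M_\kappa(S)=\mathbb E[(U-\kappa)Y]$ under the score $S$.

**Lemma 1.** *Let $S$ have event rate $P$, AUROC $R$ and pivot $c$. Let $S'$ have event rate $P'$ and AUROC $R'$. Then*

$$P'(1-P')(R'-R)=M_c(S')-M_c(S)+\big(R-\tfrac12\big)(P'-P)^2.\tag{4}$$

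To first order, an extra event raises AUROC whenever it occurs at a rank above the pivot. If $c<\theta$, there are ranks at which an event earns credit and no alert is raised to prevent it. A score can gain by moving sick patients to those ranks.

### 3.3 The maximiser is a lottery

For real $\lambda$, put

$$A_\lambda(v)=\operatorname{median}\Big\{(v-\theta)_+,\ \frac{v-\theta+\lambda}{2-\delta},\ \min(v,\pi)\Big\}.\tag{5}$$

The *lottery score* $S_\lambda$ alerts a patient with $V=v$ with probability $A_\lambda'(v)$. It assigns rank $\theta+A_\lambda(v)$ if the patient is alerted and rank $v-A_\lambda(v)$ otherwise.

For $\lambda\le0$ this is the true ranking. For $0<\lambda<\theta$, nobody with $V<\theta-\lambda$ is alerted. Above that point lies a band in which each patient is alerted with probability $1/(2-\delta)$. Above the band, everyone is alerted if $\lambda<w\pi$, and nobody is alerted if $\lambda>w\pi$.

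**Theorem 1.** *For every population, the equation*

$$\lambda=\delta\big(\theta-c(S_\lambda)\big)\tag{6}$$

*has exactly one solution $\hat\lambda$, and $S_{\hat\lambda}$ is a maximiser. All maximisers have the same event rate. If $Q$ is strictly increasing, $S_{\hat\lambda}$ is the only maximiser.*

**Corollary 1 (Who loses the alert).** *Let $\hat c$ be the pivot of $S_{\hat\lambda}$.*

*(a) Among patients with $V>\theta$, the fraction that $S_{\hat\lambda}$ leaves unalerted is*
$$\min\Big\{1,\ \frac{\delta(\theta-\hat c)_+}{(2-\delta)\pi}\Big\}.$$

*(b) If $\delta(1-\hat c)>\pi$, the sickest fraction $\delta(1-\hat c)-\pi$ of the population is never alerted.*

*(c) If $\pi\le\frac\delta2\min(w\mu,1-\mu)$, no patient with $V>\theta$ is alerted.*

Part (c) applies to every population with $\mu<1$, however weak the treatment. Once alerts are scarce enough, the maximiser and the true ranking alert disjoint sets of patients.

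### 3.4 When the true ranking wins

The subscript $0$ denotes quantities of the true ranking $S_0$, recorded under its own alerts.

**Theorem 2.** *The true ranking is a maximiser if*

$$P_0+R_0(1-2P_0)\ \ge\ 1-\pi.\tag{7}$$

*Unless $Q$ is constant on a neighbourhood of $\theta$, this condition is also necessary.*

Checking (7) requires no estimate of the treatment effect. For a rare outcome its boundary is the line $R=1-\pi$, on which Anonymous (2026) locate the minima for an uninformative score. Their worst alert rate also has a second meaning.

**Corollary 2.** *The true ranking is a maximiser for every population with $\mu\le\frac12$ if and only if $\pi\ge\pi^\star$.*

Since $\pi^\star>\frac12$, this guarantee requires alerting most patients.

### 3.5 The largest reward for misranking

**Theorem 3.** *For every population, alert rate and score,*

$$R-R_0\ \le\ \pi^\star-\tfrac12=\frac{1-\sqrt{1-\delta}}{2\,(1+\sqrt{1-\delta})}.\tag{8}$$

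*For each $\delta$, the right side is the supremum of the left.*

The most that a score can gain over the true risk thus equals the most that an uninformative score can fall below chance for a rare outcome. The latter bound fails at positive event rates, as equation (8) of Anonymous (2026) shows. Theorem 3 holds at all of them.

### 3.6 Other summaries of the ROC curve also fail

View an ROC curve as a function of the false-positive rate $f\in(0,1)$. Let $\ell_a(f)=a+(1-a)f$ for $a\in[0,1]$, so that $\ell_0$ is chance and $\ell_1$ is perfect prediction. Call a real function $\Psi$ of the curve a *continuous summary* if it is continuous at every $\ell_a$ under pointwise convergence of sequences, and $\Psi(\ell_1)>\Psi(\ell_0)$. Examples are AUROC, partial AUROC, sensitivity at a fixed specificity and the maximal Youden index.

**Theorem 4.** *Fix a continuous summary $\Psi$, an effect $\delta$ and $\varepsilon>0$. For every sufficiently small $\pi$ there are a population and a score with the following properties. Its retrospective ROC curve has a strictly larger $\Psi$ than that of the true ranking. It prevents fewer than $\varepsilon$ times as many events as the true ranking, and fewer than random alerts.*

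### 3.7 A loss that the true ranking minimises

Define

$$L=\mathbb E[Y(1-U)]=P(1-P)(1-R)+\tfrac12P^2,\tag{9}$$

where the second form follows from (3). This loss fixes the pivot at $1$, so no event earns credit. When treatment has no effect, it orders scores exactly as AUROC does. We analyse it in the wider model

$$\Pr(Y=1\mid U,V)=Q(V)-t(U)B(V),\tag{10}$$

where $t(u)\in[0,1]$ is the probability of treatment and $B\in[0,Q]$ is its absolute benefit. We assume $0<P<1$.

**Proposition 1.** *If $t$, $B$ and $Q-B$ are nondecreasing, the true ranking minimises $L$. This is false for $\mathbb E[Y(\kappa-U)]$ with any constant $\kappa<1$. In model (2), a score with excess event rate $h=P-P_0$ satisfies*

$$L-L_0\ \ge\ \pi h+\frac{2-\delta}{2\delta^2}\,h^2.$$

The hypotheses cover any constant relative risk reduction under any monotone policy. Neither has to be known to compute $L$.

### 3.8 Consequences and scope

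**The criterion applies to imperfect scores.** Suppose that untreated risk increases strictly with the rank of a deployed score. Take that rank as $V$ and that risk curve as $Q$. Theorem 2 then says that AUROC can be raised, using only the score and a random number, exactly when the score's own $P$, $R$ and $\pi$ violate (7).

**The failure does not need an adversary or a sharp threshold.** Write $\Phi$ for the standard normal distribution function.

**Proposition 2.** *The true ranking is strictly beaten in each of the following cases.*

*(a) Noise. In model (2), $Q$ takes two values with its jump at $\theta$, and $c_0<\theta$. Here the score $q\,\Phi^{-1}(V)+\sqrt{1-q^2}\,\epsilon$, with independent standard normal $\epsilon$, has $R>R_0$ for all $q<1$ close enough to $1$.*

*(b) A smooth policy. In model (10), $Q$ is strictly increasing, $B=\delta Q$, and $t(u)=\Phi(\alpha+\beta\Phi^{-1}(u))$ with $0<\beta<1$ and any $\alpha$.*

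*(c) A varying effect. In model (10), $t(u)=\mathbf 1\{u>\theta\}$, the functions $Q$ and $B$ are continuously differentiable near $\theta$, $B'(\theta)>0$, and $c_0<\theta$.*

For a fixed score, (3) shows that $R$ is continuous in $Q$ in $L^1$. The reversal in (a) at a given $q$ therefore persists for nearby smooth, strictly increasing risk functions. So AUROC is not monotone in quality in the general Gaussian model of Anonymous (2026). We do not settle the special case of their logistic link.

## 4 WORKED EXAMPLES

**The maximiser can be worse than random alerts.** Suppose that 2% of patients have risk 0.8 and the rest have risk 0.04, with $\pi=0.02$ and $\delta=0.45$. Place the sick group at ranks $(0.96,0.98]$, just below the threshold. This score has pivot $c\approx0.620$. The lottery score with $\lambda=\delta(\theta-c)\approx0.162$ puts the sick group at the same ranks, so $\lambda$ solves (6) and the score is a maximiser.

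| score | $R$ | $P$ | events prevented per 1,000 | $1000\,L$ |
|---|---|---|---|---|
| true ranking | 0.586 | 0.04800 | 7.20 | 20.08 |
| maximiser | 0.634 | 0.05484 | 0.36 | 20.45 |
| random score | 0.495 | 0.05470 | 0.50 | 27.60 |

*Table 1: Values computed from (3) and (9). The maximiser gains about five points of AUROC and prevents one twentieth as many events. The Mann–Whitney count $P(1-P)R$ also prefers it, at 0.0329 against 0.0268. The loss $L$ prefers the true ranking.*

**The criterion is demanding.** Table 2 gives the AUROC that (7) requires. If $\pi<P<\frac12$, no AUROC is high enough.

| event rate | $\pi=0.05$ | $\pi=0.10$ | $\pi=0.20$ | $\pi=0.30$ |
|---|---|---|---|---|
| 0.02 | 0.969 | 0.917 | 0.813 | 0.708 |
| 0.05 | 1.000 | 0.944 | 0.833 | 0.722 |
| 0.09 | unattainable | 0.988 | 0.866 | 0.744 |

*Table 2: The critical AUROC $(1-\pi-P)/(1-2P)$.*

## 5 DISCUSSION

Matching treatment practice does not make retrospective AUROC a safe basis for choosing between deployed scores. Even a randomised comparison with equal alert rates can prefer the score that withholds treatment from the sickest patients. Reporting the event rate and alert rate beside AUROC lets a reader check (7) and compute $L$. The event rate alone is also minimised by the true ranking, but it ignores the order of patients on each side of the threshold, which $L$ retains.

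The results have limits. Theorems 1 to 3 assume a fixed alert fraction and a constant relative effect, and we do not identify the maximiser in the wider model (10). Theorem 3 is a worst case, and the gain in a given population may be much smaller. The loss $L$ depends on the event rate, so it compares scores within one case mix only. We use no patient data and make no claim that any deployed system behaves like the maximiser.

## A THE IDENTITY AND THE MAXIMISER

*Proof of Lemma 1.* Put $h=P'-P$, so that $P'(1-P')-P(1-P)=h(1-2P)-h^2$. Applying (3) to both scores gives

$$P'(1-P')(R'-R)=M_{1/2}(S')-M_{1/2}(S)-\big(R-\tfrac12\big)\big(h(1-2P)-h^2\big).$$

Now use $(R-\frac12)(1-2P)=c-\frac12$. The argument uses only (3), so it also holds in model (10). □

**The lottery is a score.** The three functions in (5) are nondecreasing and 1-Lipschitz, and hence so is their median. Also $A_\lambda(0)=0$ and $A_\lambda(1)=\pi$. By change of variables for monotone absolutely continuous functions, the ranks of the patients with $V<v$ have density one on

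$$\big(0,\ v-A_\lambda(v)\big)\ \cup\ \big(\theta,\ \theta+A_\lambda(v)\big)\tag{11}$$

and zero elsewhere. Taking $v=1$ shows that $U$ is uniform.

Let $\nu$ be the Stieltjes measure of $Q$ on $(0,1)$. Its mass is at most $1$, and

$$Q(V)=Q(1-)-\int\mathbf 1\{V<v\}\,d\nu(v).\tag{12}$$

For a score $S$, put $A_S(v)=\Pr(V<v,\,U>\theta)$ and $Z_\lambda(S)=\int(A_S-A_\lambda)^2\,d\nu$.

**Lemma 2 (Fixed pivot).** *Let $\kappa$ be real and $\lambda=\delta(\theta-\kappa)$. For every score $S$,*

$$M_\kappa(S_\lambda)-M_\kappa(S)\ge\tfrac{1+w}{2}Z_\lambda(S),\qquad\big(P(S)-P(S_\lambda)\big)^2\le\delta^2Z_\lambda(S).$$

*If $Q$ is strictly increasing, only $S_\lambda$ maximises $M_\kappa$.*

*Proof.* Let $g(u)=(u-\kappa)W(u)$ and $f_v(u)=\Pr(V<v\mid U=u)$. By (12),

$$M_\kappa(S)=Q(1-)\int_0^1g\,du-\int\Big(\int_0^1gf_v\,du\Big)d\nu(v).\tag{13}$$

Fix $v$ and write $A=A_S(v)$, which lies in $J=[(v-\theta)_+,\min(v,\pi)]$. The function $f_v$ takes values in $[0,1]$, with integral $v-A$ on $(0,\theta]$ and $A$ on $(\theta,1)$. On each of these intervals $g$ is strictly increasing. Therefore

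$$\int_0^1gf_v\,du\ \ge\ \psi(A):=\int_0^{v-A}(u-\kappa)\,du+w\int_\theta^{\theta+A}(u-\kappa)\,du,$$

with equality exactly when $f_v$ is almost everywhere the indicator of $(0,v-A)\cup(\theta,\theta+A)$. Differentiation gives

$$\psi'(A)=(1+w)A-(v-\theta+\lambda).$$

So the quadratic $\psi$ is minimised on $J$ at $A_\lambda(v)$, and on $J$ we have $\psi(A)-\psi(A_\lambda(v))\ge\frac{1+w}2(A-A_\lambda(v))^2$. By (11), $S_\lambda$ attains the minimum for all $v$ at once. Integrating in (13) proves the first inequality.

Equation (12) also gives $P(S)-P(S_\lambda)=\delta\int(A_S-A_\lambda)\,d\nu$. The second inequality follows by Cauchy–Schwarz, since $\nu$ has mass at most $1$.

If $S$ maximises $M_\kappa$, then $f_v$ is the indicator of (11) for $\nu$-almost every $v$. When $Q$ is strictly increasing, such $v$ are dense. Since $\Pr(V<v,U\le u)$ is continuous in $v$, this determines the joint law. □

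*Proof of Theorem 1.* By (11) and (12), the event rate and $M_{1/2}$ of $S_\lambda$ are continuous in $\lambda$. So is its pivot, by (3). The right side of (6) therefore maps $[-1,1]$ continuously into itself, and a solution exists.

Let $\lambda$ be any solution, and let $S'$ be any score. Apply Lemma 1 with $S=S_\lambda$ and Lemma 2 with $\kappa=c(S_\lambda)$. Since $R(S_\lambda)-\frac12\le\frac12$,

$$P'(1-P')\big(R(S_\lambda)-R'\big)\ \ge\ \tfrac12(1+w-\delta^2)\,Z_\lambda(S').\tag{14}$$

The coefficient is positive, so $S_\lambda$ is a maximiser.

If $S'$ is also a maximiser, then $Z_\lambda(S')=0$. It therefore has the same event rate as $S_\lambda$, and hence the same pivot. Applied to two solutions of (6), this shows that they are equal. Finally, (4) gives $M_\kappa(S')=M_\kappa(S_\lambda)$, so $S'=S_\lambda$ when $Q$ is strictly increasing. □

*Proof of Corollary 1.* Both ranks are uniform, so $\Pr(V>\theta,U\le\theta)=A_{\hat\lambda}(\theta)$. Since $\hat\lambda=\delta(\theta-\hat c)<\theta$, this equals $\min\{\pi,\hat\lambda_+/(1+w)\}$, which gives (a).

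By (5) and $\hat\lambda<\theta$, we have $A_{\hat\lambda}(v)=\pi$ for $v\ge1-(\hat\lambda-w\pi)$. Also $\hat\lambda-w\pi=\delta(1-\hat c)-\pi$, which gives (b).

Every score has $w\mu\le P\le\mu$ and $1-c\ge\min(P,1-P)$. Under the hypothesis of (c), the fraction in (b) is therefore at least $\pi$. □

*Proof of Theorem 2.* If $c_0\ge\theta$, then $\lambda=\delta(\theta-c_0)\le0$ solves (6), and $S_\lambda$ is the true ranking.

Suppose instead that $c_0<\theta$ and that the true ranking is a maximiser. Then $\hat c=c_0$, so $\hat\lambda>0$, and (14) gives $Z_{\hat\lambda}(S_0)=0$. But $A_{\hat\lambda}(\theta)>0=A_0(\theta)$, so these continuous functions differ throughout a neighbourhood of $\theta$. That neighbourhood has $\nu$-measure zero, and $Q$ is constant on it. □

## B THE SHARP CONSTANTS

In this appendix $P,R,c$ belong to the true ranking and $P',R'$ to a rival score $S'$. Put

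$$r=\sqrt w,\qquad k=\frac{1-r}{1+r}=2\pi^\star-1,\qquad x=\int_0^\theta Q,\qquad y=\int_\theta^1Q,$$

so that $P=x+wy$. The identity $k(1-\delta a)-\delta a(1-a)=k\,(1-(1+r)a)^2$ gives

$$\max_{0\le a\le1}\frac{\delta a(1-a)}{1-\delta a}=k,\quad\text{attained at }a=\pi^\star.\tag{15}$$

This is the maximisation by which Anonymous (2026) obtain (1). Chebyshev's association inequality, applied in (3) separately on $(0,\theta)$ and $(\theta,1)$, gives

$$2P(1-P)\big(R-\tfrac12\big)\ \ge\ -\pi x+\theta wy=\theta P-x.\tag{16}$$

*Proof of Corollary 2.* Monotonicity gives $y/\pi\ge x/\theta$, so $x/P\le\theta/(1-\delta\pi)$. Hence $\theta-x/P\ge-\delta\pi\theta/(1-\delta\pi)\ge-k$. If $\mu\le\frac12$ then $P\le\frac12$, and (16) yields

$$c-\tfrac12=(1-2P)\big(R-\tfrac12\big)\ \ge\ -\frac{1-2P}{1-P}\cdot\frac k2\ \ge\ -\frac k2.$$

Thus $c\ge1-\pi^\star$, and (7) holds when $\pi\ge\pi^\star$.

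Conversely, take $Q(v)=\varepsilon+\varepsilon^2v$ and let $\varepsilon\to0$. By (3),

$$c\ \to\ \frac{\int uW}{\int W}=\theta+\frac{w\pi^2-\theta^2}{2(1-\delta\pi)}.$$

The limit is below $\theta$ when $\pi<\pi^\star$, and Theorem 2 applies. □

### B.1 The upper bound in Theorem 3

For the rival score, define

$$D(u)=\mathbb E\big[Q(V)\mathbf 1\{U\le u\}\big]-\int_0^uQ,\qquad d=D(\theta).$$

Then $D\ge0$, because the true ranking places the lowest risks first. Also $D(0)=D(1)=0$ and $-Q\le D'\le1-Q$ almost everywhere. In particular $D$ is 1-Lipschitz, so

$$\int_0^1WD\ \ge\ \tfrac{1+w}2\,d^2.\tag{17}$$

Integrating by parts on each side of $\theta$ gives

$$P'-P=\delta d,\qquad M_\kappa(S')-M_\kappa(S_0)=\delta(\theta-\kappa)d-\int_0^1WD.\tag{18}$$

We also have $d\le y\le\pi$, and hence $P\le P'\le x+\pi$. Writing $G=R'-R$, Lemma 1 becomes

$$P'(1-P')\,G=\delta db-\int_0^1WD,\qquad b=\theta-\tfrac12-\big(R-\tfrac12\big)(1-P-P').\tag{19}$$

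We prove $G\le k/2$ in two cases.

**Case 1: $P+P'\le1$.** By (16),

$$\begin{aligned}2P(1-P)\,b&\le(2\theta-1)P(1-P)-(\theta P-x)(1-P-P')\\&=x(1-P-P')+P\big[P'-\pi(1+\delta d)\big]\\&\le x(1-P'),\end{aligned}$$

where the last step uses $P'-\pi\le x$. Combining this with (17), (19) and $1-P'\le1-P$ gives

$$2G\le\frac{\delta dx/P-(1+w)d^2}{P'(1-P)}.$$

Put $\xi=d/P$. Then $P'=P(1+\delta\xi)$ and $x/P=1-wy/P\le1-w\xi$. So $2G\le k$ follows if $F(P)\ge0$, where for fixed $\xi$

$$F(p)=k(1+\delta\xi)(1-p)-\delta\xi(1-w\xi)+(1+w)\xi^2p.$$

The function $F$ is affine and $P\le\frac12$, so two values suffice:

$$F(0)=k\big(1-r(1+r)\xi\big)^2,\qquad 2F(\tfrac12)=k-(1-r)(1+3r)\,\xi+(1+w+2\delta w)\,\xi^2.$$

The first is nonnegative. The second has nonpositive discriminant, because $(1-r)^2=k\delta$ and, by Cauchy–Schwarz,

$$k\delta(1+3r)^2\le4k\delta(1+3w)\le4k(1+w+2\delta w).$$

**Case 2: $P+P'>1$.** Here $P'>\frac12$. We may assume $b>0$, since otherwise $G\le0$. Put $\eta=P(R-\frac12)_+\in[0,\frac12)$. Since $0<P+P'-1\le P$,

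$$b\le\theta-\tfrac12+\eta\le\theta\big(\tfrac12+\eta\big).$$

Let $\gamma=\delta b/\theta$, so that $0<\gamma\le\delta(\frac12+\eta)<1$.

For $u\le\theta$, let $H(u)=\int_u^\theta(1-Q)$. The bound on $D'$ gives $D\ge d-H$. The function $H$ is convex and vanishes at $\theta$, so $H(\theta-\gamma z)\le\gamma H(\theta-z)$ for $z\in[0,\theta]$. Keeping only the part of $\int WD$ over $(\theta-\gamma\theta,\theta)$ in (19), we obtain

$$P'(1-P')\,G\le\int_{\theta-\gamma\theta}^\theta H\le\gamma^2\int_0^\theta H=\gamma^2\int_0^\theta u\,(1-Q(u))\,du.\tag{20}$$

The last integral is the mass $\theta-x$ of unalerted patients without an event under the true ranking, multiplied by their mean rank. The mass is at most $1-P'$, because $P'\le x+\pi$.

Their mean rank is at most $\frac12$, because $1-Q$ is nonincreasing. It is also at most $\mathbb E[U\mid Y=0]$, because all other patients without an event rank above $\theta$. By (3), that expectation is $\frac12-P(R-\frac12)$. The integral is therefore at most $(1-P')(\frac12-\eta)$.

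Now (20), $P'>\frac12$ and the arithmetic–geometric mean inequality give

$$G\le\delta^2\big(\tfrac12+\eta\big)^2(1-2\eta)\le\tfrac8{27}\delta^2.$$

The same inequality gives $\delta^2/k=\frac13(3-3r)(1+r)^3\le\frac{27}{16}$. Hence $G\le k/2$. □

### B.2 Sharpness and Theorem 4

Fix $a\in(0,1)$ and let $\pi<\min(a,\frac12)$. Let $Q$ equal $a$ above $\theta$ and $(1-a)\pi/\theta$ below it. This function is nondecreasing and has mean $\pi$. The *exchanged score* swaps the rank blocks $(\theta-\pi,\theta)$ and $(\theta,1)$ of the true ranking.

Let $\pi\to0$. Under either score $P\to0$, so the ranks of patients without an event become uniform. Under the true ranking, events have mass $wa\pi$ above $\theta$ and mass $(1-a)\pi$ spread uniformly below it. Its ROC curve therefore tends pointwise to $\ell_{\tilde a}$, where

$$\tilde a=\frac{wa}{1-\delta a}.$$

Under the exchanged score, events have mass $a\pi$ in $(\theta-\pi,\theta)$, mass $(1-a)\pi+O(\pi^2)$ spread uniformly below that block, and mass $O(\pi^2)$ above it. Its ROC curve tends to $\ell_a$.

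*Sharpness in Theorem 3.* By bounded convergence, the difference in AUROC tends to

$$\frac{a-\tilde a}2=\frac{\delta a(1-a)}{2(1-\delta a)}.$$

By (15), this equals $k/2$ at $a=\pi^\star$. □

*Proof of Theorem 4.* The map $a\mapsto\tilde a$ multiplies the odds by $w$. For $n\in\mathbb Z$, let $a_n$ have odds $w^{-n}$, so that $\tilde a_n=a_{n-1}$. Then $\Psi(\ell_{a_n})$ tends to $\Psi(\ell_0)$ as $n\to-\infty$, and to the larger value $\Psi(\ell_1)$ as $n\to\infty$. Some $a=a_n$ therefore has $\Psi(\ell_a)>\Psi(\ell_{\tilde a})$.

For this $a$, continuity implies that $\Psi$ strictly prefers the exchanged score at all small $\pi$. That score prevents events at rate $\delta(1-a)\pi^2/\theta$. This is below the rate $\delta\pi^2$ of random alerts, because $\pi<a$. It is also a vanishing fraction of the rate $\delta a\pi$ of the true ranking. □

## C THE REPAIR AND THE SCOPE CASES

*Proof of Proposition 1.* In model (10),

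$$L=\mathbb E\big[(1-U)\,(Q-B)(V)\big]+\mathbb E\big[(1-U)(1-t(U))\,B(V)\big].$$

Each integrand is a nonincreasing function of $U$ times a nondecreasing function of $V$. By the rearrangement inequality, $U=V$ minimises both terms.

For $\kappa<1$, take model (2) with $\theta>\kappa$ and a strictly increasing $Q$. By Lemma 2, the only minimiser of $\mathbb E[Y(\kappa-U)]=-M_\kappa$ is a lottery score with $\lambda>0$.

In model (2), setting $\kappa=1$ in (18) gives $L-L_0=\pi h+\int WD$ with $h=\delta d$. The stated bound follows from (17). □

*Proof of Proposition 2(a).* Let $j>0$ be the jump of $Q$, and put $\sigma=\sqrt{1-q^2}$, $z=\Phi^{-1}(V)$ and $\tau=\Phi^{-1}(\theta)$. For the noisy score,

$$D(u)=\begin{cases}j\Pr(V>\theta,\ U\le u),&u\le\theta,\\ j\Pr(V\le\theta,\ U>u),&u\ge\theta.\end{cases}$$

So $0\le D\le d$, and $d\to0$ as $\sigma\to0$. For small $\sigma$, the event $\{\tau<z<\tau+\sigma,\ \epsilon<-2\}$ forces $V>\theta\ge U$. Hence $d$ is at least a positive constant times $\sigma$.

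For fixed $u\ne\theta$, the event defining $D(u)$ requires the score to differ from $z$ by a fixed amount. That difference is centred normal with variance at most $2\sigma^2$, so $D(u)=o(\sigma)$. Dominated convergence gives $\int WD=o(d)$. By (4) and (18),

$$P'(1-P')(R'-R_0)=d\,\big(\delta(\theta-c_0)+o(1)\big),$$

which is positive for small $\sigma$. □

*Proof of Proposition 2(b) and (c).* Let $v_1<v_2$ be points at which $Q$, $B$ and $t$ are continuous. In the true ranking, swap two blocks of width $\varepsilon$ at these points. The event rate changes by $O(\varepsilon)$, so the last term of (4) is $O(\varepsilon^2)$. If the true ranking is a maximiser, the term of order $\varepsilon$ must be nonpositive, that is,

$$\big[(v_2-c_0)t(v_2)-(v_1-c_0)t(v_1)\big]\big[B(v_2)-B(v_1)\big]\le(v_2-v_1)\big[Q(v_2)-Q(v_1)\big].\tag{21}$$

In (b), divide by $Q(v_2)-Q(v_1)>0$. Continuity points of $Q$ are dense and $t$ is smooth, so $\delta\,[t(u)+(u-c_0)t'(u)]\le1$ for all $u$. With $s=\Phi^{-1}(u)$,

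$$t'(u)=\beta\exp\big(\tfrac12s^2-\tfrac12(\alpha+\beta s)^2\big).$$

This tends to infinity as $u\to1$. Since $c_0<1$, we have a contradiction.

In (c), take $v_1=\theta-\zeta$ and $v_2=\theta+\zeta$. The left side of (21) is $2\zeta(\theta-c_0)B'(\theta)+o(\zeta)$ and the right side is $O(\zeta^2)$. So (21) fails for small $\zeta>0$. □
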